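# Learning Low Sign-Rank Matrices and Ordinal Embeddings from Sparse Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n$ binary matrix of sign rank $d$ is determined up to error $\varepsilon$ by $\tilde O(nd/\varepsilon)$ random entries. This bound is attained by empirical risk minimization, for which no polynomial-time implementation is known. Existing efficient methods need a margin, a smooth noise model, or a number of entries per row that is exponential in $d$. We show that none of these is necessary. Our algorithm completes *every* matrix of sign rank $d$ from $\mathrm{poly}(d)\cdot n\log(1/\varepsilon)/\varepsilon$ random entries. Its running time is a fixed polynomial in $n$, multiplied by a factor depending only on $d$ and $\varepsilon$. The same algorithm computes an ordinal embedding of *any* $n$ points in fixed dimension from $O(n\log(1/\varepsilon)/\varepsilon)$ random triplet comparisons. For fixed dimension, both sample sizes are optimal up to the logarithmic factor. Both results extend to random label noise.

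## 1 Introduction

Many relational datasets record only the signs of quantities that depend on hidden vectors. In collaborative prediction, user $a$ likes item $b$ when $\langle u_a,v_b\rangle>0$. In ordinal embedding, a respondent reports whether item $a$ is closer to $b$ than to $c$. The learner sees a few randomly chosen answers, sees none of the vectors, and must predict the remaining answers.

The statistical side of these problems is well understood. For $n$ objects in dimension $d$, counting sign patterns shows that $\tilde O(nd/\varepsilon)$ noiseless observations suffice for error $\varepsilon$ (Srebro, Alon and Jaakkola, 2004; Alon et al., 2024). No assumption on the vectors is needed. However, the estimator must solve a system of quadratic inequalities in $\Theta(nd)$ variables.

Efficient methods give weaker guarantees. Bounds for convex relaxations depend on a margin, which can be as small as $n^{-\Omega(1)}$ at sign rank three (Hatami et al., 2020). One can instead approximate the target by a block matrix and apply a general low-rank estimator. That route uses $(1/\varepsilon)^{O(d)}$ blocks, and its bound on the number of observations *per row* is of the same form. To our knowledge, it has remained open whether $\mathrm{poly}(d,1/\varepsilon)$ observations per row suffice for a polynomial-time algorithm, even when $d$ and $\varepsilon$ are constants and $n$ grows.

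**Contributions:** We answer this question affirmatively, with nearly optimal dependence on $\varepsilon$. Our algorithm repeatedly refines a partition of the rows and columns. The obstacle is that a row has far fewer observations than there are column parts, so the blocks cannot be treated separately. We prove that a *single* split of the rows and a *single* split of the columns make progress on average over all blocks. The reason is that each part has a normalization that works against every other part simultaneously.

Our results are as follows.

- We complete every matrix of sign rank $d$ from $\mathrm{poly}(d)\cdot n\log(1/\varepsilon)/\varepsilon$ random entries. The output also has sign rank at most $d$.
- We compute an ordinal embedding in $\mathbb R^d$ from $O_d(n\log(1/\varepsilon)/\varepsilon)$ random triplets, for arbitrary point configurations.
- We give lower bounds of $\Omega(nd/\varepsilon)$ and $\Omega(n/\varepsilon)$, respectively, under the same sampling model.

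The algorithms are approximation schemes. The factor in the running time that depends on $d$ and $\varepsilon$ is very large, and we do not obtain time polynomial in all parameters jointly.

## 2 Related Work

Maximum-margin matrix factorization (Srebro, Rennie and Jaakkola, 2004) is efficient, with guarantees governed by a norm rather than the sign rank. One-bit matrix completion (Davenport et al., 2014) assumes a smooth link function, which excludes noiseless signs. Lee et al. (2021) study sign-rank models through nonconvex risk minimization. Spectral estimators (Chatterjee, 2015) apply through low-rank approximation, at the exponential cost described above.

For triplets, Jain et al. (2016) give prediction bounds under norm constraints and recovery bounds under a known link. Ghosh et al. (2019) choose their own queries. The closest algorithmic result is that of Arvanitakis et al. (2026), who learn a tree from $n\cdot\mathrm{poly}(1/\varepsilon)$ random quartets in time $(1/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(n)$. They also combine semidefinite programming with enumeration of a small model and validation.

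Several of our ingredients have precedents. Partition refinement comes from weak regularity (Frieze and Kannan, 1999), and the impurity potential from decision-tree boosting (Kearns and Mansour, 1999). Guédon and Vershynin (2016) use cut-norm concentration at constant average degree. Diakonikolas et al. (2021) use the transform of Forster (2002) to learn halfspaces over observed vectors. Here the vectors are hidden, and the transform appears only in the analysis. Averaging out members of a random tuple has been used for triplets (Cui et al., 2019), tensors (Yu and Xi, 2022) and quartets (Arvanitakis et al., 2026). Our Lemma 2 is a weak form of the oblivious regularity lemma of Tidor and Yu (2024), for which we include a short proof. The main new ingredients are the detectability statements in Lemmas 1 and 3.

## 3 Learning a Partition from Sparse Random Data

This section sets up a common framework for both problems. We identify two structural properties of the target, and then give an algorithm that needs only these properties.

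### 3.1 Preliminary

Let $k\in\{2,3\}$ and $V=[n]^k$. We call the $k$ coordinates *modes*. The target is a function $T:V\to\{0,1\}$ of one of two kinds.

- A *matrix of sign rank at most $d$* is $T(a,b)=\mathbf 1[\langle u_a,v_b\rangle>0]$, where $u_a,v_b\in\mathbb R^d$ and no inner product $\langle u_a,v_b\rangle$ is zero.
- A *triplet tensor of dimension $d$* is $T(a,b,c)=\mathbf 1[\|x_a-x_b\|<\|x_a-x_c\|]$, where $x_1,\dots,x_n\in\mathbb R^d$. Ties and repeated points are allowed.

We use four published results.

**Fact 1** (Forster, 2002). Let $X\subset\mathbb R^d$ be finite, with $|X|\ge d$ and every $d$ elements linearly independent. There is an invertible $L$ such that $Lx/\|Lx\|$ has second-moment matrix $I/d$ for uniform $x\in X$.

**Fact 2** (Alon and Naor, 2006). For an absolute constant $\rho\in(0,1]$, a deterministic polynomial-time algorithm maximizes a given rational bilinear form over pairs of $\pm1$ vectors to within a factor $\rho$.

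**Fact 3** (Haussler, 1995). In a class of VC dimension $v$, a set of functions that pairwise disagree with probability more than $r$ has size at most $e(v+1)(2e/r)^v$.

**Fact 4** (Warren, 1968; Basu et al., 2006). Any $s\ge\ell$ quadratic polynomials in $\ell$ real variables realize at most $(O(s/\ell))^\ell$ patterns in $\{-,0,+\}^s$. For any $s$ and bounded integer coefficients, all realizable patterns can be listed in time $(2s)^{O(\ell)}$, each with a real algebraic point realizing it.

By Fact 4, both target classes have VC dimension $O(nd)$ as functions on $V$.

### 3.2 Generation Process of the Observations

An observation is a pair $(z,y)$. The index $z$ is uniform on $V$, and $y$ is $T(z)$ flipped independently with a known probability $\eta\in[0,1/2)$. Observations are independent. We use the usual debiased label and its variance,
$$
\tilde y=\frac{y-\eta}{1-2\eta},\qquad \nu=\frac{\eta(1-\eta)}{(1-2\eta)^2}.
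$$
Thus $\mathbb E[\tilde y\mid z]=T(z)$, $\mathrm{Var}(\tilde y\mid z)=\nu$ and $(1-2\eta)^{-2}=1+4\nu$. Noiseless data have $\nu=0$. The error of a predictor $\hat T$ is $\Pr_z[\hat T(z)\ne T(z)]$.

### 3.3 Detecting the Residual

A *partition* $\Pi$ consists of one partition of $[n]$ for each mode. A *box* $B$ is a product of one part from each mode. Let $w_B=|B|/|V|$, and let $p_B$ be the mean of $T$ on $B$. Define
$$
\mathrm{err}(\Pi)=\sum_Bw_B\min(p_B,1-p_B),\quad G(\Pi)=\sum_Bw_Bp_B(1-p_B),\quad H(\Pi)=\sum_Bw_Bh(p_B),
$$
where $h$ is the binary entropy in nats. The first quantity is the least error of a predictor that is constant on boxes. We have $G\le\mathrm{err}\le2G$. By concavity, $H\le h(\mathrm{err})$, and refinement does not increase $G$.

For functions $f$ and $g$ on distinct modes $i$ and $j$, define the *advantage*
$$
\mathrm{Adv}_\Pi(f,g)=\sum_Bw_B\Big|\mathbb E\big[(T(z)-p_B)f(z_i)g(z_j)\mid z\in B\big]\Big|.
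$$

We call $T$ **$\gamma$-detectable**, with $\gamma\in(0,1]$, if for every $\Pi$ there are two modes and functions $f,g:[n]\to[-1,1]$ with
$$
\mathrm{Adv}_\Pi(f,g)\ge\gamma\,G(\Pi).
$$
The advantage is convex in each argument, so $f$ and $g$ may be taken to be $\pm1$-valued.

We call $T$ **$\kappa$-compressible** if, for every $\xi\in(0,1/2]$, some partition with at most $\xi^{-\kappa}$ parts per mode has $\mathrm{err}\le\xi$.

**Lemma 1.** *Every matrix of sign rank at most $d$ is $8d$-compressible and $\gamma$-detectable with*
$$
\gamma=\frac1{12d^2\ln(48d^2)}.
$$

See Appendix A for the proof.

Two features of this lemma matter. First, $\gamma$ does not depend on the number of parts, which gives the polynomial dependence on $d$. Second, the advantage is linear in $G(\Pi)$, which gives the rate $1/\varepsilon$.

For triplets, a correlation involving all three modes would not help, since Fact 2 handles only bilinear forms. To find one involving only two modes, we use the following lemma. A product set is *homogeneous* if $T$ is constant on it.

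**Lemma 2.** *Let $T$ be a triplet tensor of dimension $d$. There is $\kappa=O(d^4\log(2d))$ such that, for every $\alpha\in(0,1/2]$, each nonempty $S\subseteq[n]$ has a partition $\mathcal P(S)$ into at most $\alpha^{-\kappa}$ cells with the following property. For all $S_1,S_2,S_3$, at most an $\alpha$ fraction of $S_1\times S_2\times S_3$ lies in non-homogeneous products of cells of $\mathcal P(S_1),\mathcal P(S_2),\mathcal P(S_3)$.*

**Lemma 3.** *Every triplet tensor of dimension $d$ is $\kappa$-compressible and $2^{-O(\kappa)}$-detectable, with $\kappa=O(d^4\log(2d))$.*

These lemmas are proved in Appendices B and C.

### 3.4 The Refinement Algorithm

A *refinement step* receives a partition $\Pi$, a level $\xi\in(0,1)$ and $m$ observations. A *guess* consists of two distinct modes $i,j$ and, for each box, a sign $s_B$ and a number $\theta_B\in[0,1]$ that is a multiple of $1/\lceil8/(\rho\gamma\xi)\rceil$. For every guess, the step forms
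$$
\hat L(f,g)=\frac1m\sum_{(z,y)}s_{B(z)}\big(\tilde y-\theta_{B(z)}\big)f(z_i)g(z_j),
$$
where $B(z)$ is the box containing $z$. It obtains $\hat f,\hat g\in\{\pm1\}^n$ from Fact 2. It then splits the parts of mode $i$ by $\hat f$ and those of mode $j$ by $\hat g$. The step outputs one partition per guess, and the number of guesses does not depend on $n$.

**Lemma 4.** *Let $T$ be $\gamma$-detectable, and fix $\Pi$ with $G(\Pi)\ge\xi$. Suppose*
$$
m\ge C\gamma^{-2}\Big(n+\ln\frac1\delta\Big)\Big(\frac1\xi+\frac\nu{\xi^2}\Big)
$$
*for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, some output $\Pi'$ satisfies $H(\Pi')\le H(\Pi)-\rho^2\gamma^2G(\Pi)/8$.*

The next lemma keeps the number of parts under control.

**Lemma 5.** *Let $\Pi$ and $\Sigma$ be partitions, where $\Sigma$ has at most $K$ parts per mode. Some coarsening $\Pi'$ of $\Pi$ has at most $K$ parts per mode and satisfies $\mathrm{err}(\Pi')\le2G(\Pi)+\mathrm{err}(\Sigma)$.*

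The proofs appear in Appendices D and E.

The algorithm takes an integer $J\ge2$. Put $R_j=\lceil64j/(\rho\gamma)^2\rceil$ and $R=\sum_{j=2}^JR_j$. Start with a list containing only the trivial partition. For $j=2,\dots,J$, run the following phase.

1. Repeat $R_j$ times: draw a fresh batch of the size in Lemma 4, with level $\xi=2^{-j-2}$ and failure probability $\delta/R$. Apply the refinement step to every listed partition using this same batch, and add all outputs to the list.
2. Replace the list by all coarsenings of its members that have at most $2^{\kappa(j+1)}$ parts per mode.

**Theorem 1.** *Let $T$ be $\gamma$-detectable and $\kappa$-compressible. For some $N=2^{O((\kappa+\gamma^{-2})J)}$, the algorithm uses*
$$
m=O\Big(\gamma^{-4}\Big(n+\ln\frac N\delta\Big)J\,(2^J+\nu4^J)\Big)
$$
*observations and time $2^{O(N)}\mathrm{poly}(m)$. It outputs at most $2^N$ partitions, each with at most $N$ parts per mode. With probability at least $1-\delta$, one of them has $\mathrm{err}\le2^{-J}$.*

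Appendix F contains the proof.

## 4 Sample Complexity Bounds

To obtain a predictor, we assign one vector to each part of a listed partition, in all combinatorially distinct ways. We then choose among the resulting candidates using fresh observations. Below, $\varepsilon,\delta\in(0,1/2]$, and $\mathrm{poly}(m)$ has an absolute constant degree.

**Theorem 2.** *There is an algorithm that, for every $n\times n$ matrix $T$ of sign rank at most $d$, uses*
$$
m=O\Big(d^8\log^4(2d)\Big(n+\log\frac1\delta\Big)\Big(\frac1\varepsilon+\frac\nu{\varepsilon^2}\Big)\log\frac1\varepsilon\Big)
$$
*observations and time $2^{(1/\varepsilon)^{O(d^5)}}\mathrm{poly}(m)$. With probability at least $1-\delta$, it returns vectors in $\mathbb R^d$ whose sign matrix has error at most $\varepsilon$.*

**Theorem 3.** *There are constants $C_d=2^{\mathrm{poly}(d)}$ and an algorithm that, for every triplet tensor $T$ of dimension $d$, uses*
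$$
m\le C_d\Big(n+\log\frac1\delta\Big)\Big(\frac1\varepsilon+\frac\nu{\varepsilon^2}\Big)\log\frac1\varepsilon
$$
*observations and time $2^{(1/\varepsilon)^{C_d}}\mathrm{poly}(m)$. With probability at least $1-\delta$, it returns $n$ points in $\mathbb R^d$ whose triplet tensor has error at most $\varepsilon$.*

Both theorems are proved in Appendix G.

The bounds hold for every $n$. They do not involve a margin, an incoherence parameter, or the bit length of the hidden vectors.

## 5 On Optimality

Lower bounds based on VC dimension use a specially chosen sampling distribution. The following ones hold for uniform sampling, without noise and with unlimited computation.

**Theorem 4.** *Let $\varepsilon\le1/130$. For infinitely many $n$, reaching error $\varepsilon$ with probability at least $2/3$ on every target requires*

1. *$\Omega(nd/\varepsilon)$ observations for matrices of sign rank at most $d$, where $d\ge4$;*
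2. *$\Omega(n/\varepsilon)$ observations for triplet tensors, even in dimension one.*

See Appendix H for the proof.

For noiseless data and fixed dimension, Theorems 2 and 3 are therefore within $O(\log(1/\varepsilon))$ of optimal.

There is heuristic evidence that the other gaps cannot be closed entirely. In sparse block models, efficient recovery is conjectured to fail below the Kesten–Stigum threshold (Decelle et al., 2011). The equality pattern on $q$ groups has sign rank at most three. Under constant noise its threshold is of order $q^2$ observations per row, which suggests that the term $\nu/\varepsilon^2$ is needed. Similarly, the $t$-th Kronecker power of the $\pm1$ equality pattern on four groups is a Hadamard matrix of sign rank at most $3^t$, and its threshold is of order $4^t$. This suggests a superlinear dependence on $d$. We do not prove either computational lower bound.

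## 6 Conclusion

We showed that matrices of low sign rank can be completed, in time polynomial in their size, from a number of random entries per row that is polynomial in the sign rank and nearly linear in $1/\varepsilon$. The same method gives ordinal embeddings at a nearly optimal sample size in every fixed dimension. It remains open whether the running time can be polynomial in $d$ and $1/\varepsilon$ as well, and whether the sample size for triplets can be polynomial in $d$.

## References

- N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev (2024). Optimal sample complexity of contrastive learning. *ICLR*.
- N. Alon and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
- D. Arvanitakis, V. Chatziafratis, Y. Luo and K. Makarychev (2026). Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.
- S. Basu, R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. Springer.
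- S. Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.*
- Z. Cui, N. Charoenphakdee, I. Sato and M. Sugiyama (2019). Classification from triplet comparison data. arXiv:1907.10225.
- M. Davenport, Y. Plan, E. van den Berg and M. Wootters (2014). 1-bit matrix completion. *Information and Inference*.
- A. Decelle, F. Krzakala, C. Moore and L. Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*.
- I. Diakonikolas, D. Kane and C. Tzamos (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- A. Frieze and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
- N. Ghosh, Y. Chen and Y. Yue (2019). Landmark ordinal embedding. *NeurIPS*.
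- O. Guédon and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*.
- H. Hatami, K. Hosseini and S. Lovett (2020). Sign rank vs discrepancy. *CCC*.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- L. Jain, K. Jamieson and R. Nowak (2016). Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*.
- M. Kearns and Y. Mansour (1999). On the boosting ability of top-down decision tree learning algorithms. *JCSS*.
- C. Lee, L. Li, H. H. Zhang and M. Wang (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.
- N. Srebro, N. Alon and T. Jaakkola (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*.
- N. Srebro, J. Rennie and T. Jaakkola (2004). Maximum-margin matrix factorization. *NeurIPS*.
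- J. Tidor and H.-H. H. Yu (2024). Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results. arXiv:2407.20221.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- C. L. Yu and X. Xi (2022). Tensor completion with nearly linear samples given weak side information. *POMACS*.

## Appendix A: Proof of Lemma 1

**Detectability.** Fix $\Pi$ and write $G=G(\Pi)$. Replace each row and column by $d$ copies. This preserves every $w_B$ and $p_B$. Functions on the copies have the same advantage as their averages over the copies, so it suffices to treat the enlarged matrix. Perturb its vectors, preserving all signs, so that any $d$ row vectors and any $d$ column vectors are linearly independent.

Apply Fact 1 separately to each row part $A$ and each column part $A'$. This gives maps $L_A,L_{A'}$ and unit vectors
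$$
\hat u_a=\frac{L_Au_a}{\|L_Au_a\|}\quad(a\in A),\qquad \hat v_b=\frac{L_{A'}v_b}{\|L_{A'}v_b\|}\quad(b\in A').
$$
Each row and each column receives just one such vector.

For $B=A\times A'$, let $W_B$ be $L_A^{-\top}L_{A'}^{-1}$ scaled to Frobenius norm one, and put $Q(a,b)=\hat u_a^\top W_B\hat v_b$. On $B$, the function $Q$ has the sign of $\langle u_a,v_b\rangle$. It also satisfies $|Q|\le1$ and $\mathbb E[Q^2\mid B]=d^{-2}$.

The product $(T-p_B)Q$ equals $(1-p_B)|Q|$ when $T=1$ and $p_B|Q|$ when $T=0$. In both cases it is at least $p_B(1-p_B)Q^2$. Hence the matrix $C_B=\mathbb E[(T-p_B)\hat u_a\hat v_b^\top\mid B]$ satisfies
$$
\|C_B\|_F\ge\langle C_B,W_B\rangle\ge\frac{p_B(1-p_B)}{d^2}.\tag{1}
$$

Draw independent uniform $\sigma,\tau\in\{\pm1\}^d$, and set $X(a)=\langle\sigma,\hat u_a\rangle$ and $Y(b)=\langle\tau,\hat v_b\rangle$. The variable $Z=\sigma^\top C_B\tau$ satisfies
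$$
\mathbb EZ^2=\|C_B\|_F^2,\qquad \mathbb EZ^4\le3\,\mathbb E\|C_B\tau\|^4\le9\|C_B\|_F^4.
$$
Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\|C_B\|_F/3$. Summing (1) over boxes,
$$
\mathbb E\,\mathrm{Adv}_\Pi(X,Y)\ge\frac G{3d^2}.
$$

Let $\Lambda^2=2\ln(48d^2)$, and let $\bar X,\bar Y$ be $X,Y$ clipped to $[-\Lambda,\Lambda]$. For each $a$ we have $\mathbb E|X(a)|\le1$, and Hoeffding's inequality gives
$$
\mathbb E|X(a)-\bar X(a)|\le\int_\Lambda^\infty2e^{-t^2/2}\,dt\le2e^{-\Lambda^2/2}.
$$
The same bounds hold for $Y$. By independence, $\mathbb E|X(a)Y(b)-\bar X(a)\bar Y(b)|\le4e^{-\Lambda^2/2}$ for every $(a,b)$.

Since $\mathbb E_z|T(z)-p_{B(z)}|=2G$, clipping lowers the expected advantage by at most $8Ge^{-\Lambda^2/2}=G/(6d^2)$. For some $\sigma,\tau$, the functions $\bar X/\Lambda$ and $\bar Y/\Lambda$ therefore have advantage at least $G/(6d^2\Lambda^2)=\gamma G$.

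**Compressibility.** The rows form a class of VC dimension at most $d$. Take a maximal set of rows at pairwise normalized Hamming distance more than $\xi/4$, and group all rows by their nearest member of this set. By Fact 3 there are at most $e(d+1)(8e/\xi)^d\le\xi^{-8d}$ groups. Rows in one group are at distance at most $\xi/2$. Group the columns in the same way.

Let $(a,b)$ be uniform, and let $(a',b')$ be an independent uniform point of its box. Passing through $(a',b)$ gives
$$
\mathrm{err}\le2G=\Pr[T(a,b)\ne T(a',b')]\le\xi/2+\xi/2.\qquad\square
$$

## Appendix B: Proof of Lemma 2

Let $D=d+2$ and $\phi_a=(1,x_a,\|x_a\|^2)\in\mathbb R^D$. For sufficiently small $\zeta>0$, the quantity
$$
\|x_c\|^2-\|x_b\|^2-2\langle x_a,x_c-x_b\rangle-\zeta
$$
is never zero, and it is positive exactly when $T(a,b,c)=1$. It is a trilinear form in $(\phi_a,\phi_b,\phi_c)$. Perturb the $\phi_a$, preserving all signs, so that every set of at most $D$ of them is linearly independent.

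For $S\subseteq[n]$, put $D_S=\min(|S|,D)$. There is an isomorphism from $\mathrm{span}\{\phi_a:a\in S\}$ to $\mathbb R^{D_S}$ under which the normalized images have second-moment matrix $I/D_S$. For $|S|\ge D$ this is Fact 1. Otherwise, map the vectors to an orthonormal basis.

Cover the unit sphere by at most $(27D^{3/2})^D$ balls of radius $D^{-3/2}/13$. Partition $S$ according to the first ball containing each normalized image. Call this the *basic split* of $S$. It is chosen for $S$ alone.

Now fix $S_1,S_2,S_3$. Write the restricted trilinear form in the three new coordinate systems, and scale it to Frobenius norm one. Its values $Q$ on the normalized images have the original signs. They satisfy $|Q|\le1$ and
$$
\mathbb EQ^2=(D_{S_1}D_{S_2}D_{S_3})^{-1}\ge D^{-3}.
$$
Thus $|Q|\ge D^{-3/2}/2$ on at least a $\frac34D^{-3}$ fraction of the triples.

On unit vectors, the form is $1$-Lipschitz in each argument. Within a product of cells of the basic splits, it therefore varies by at most $6D^{-3/2}/13<D^{-3/2}/2$. So at least a $\frac34D^{-3}$ fraction of $S_1\times S_2\times S_3$ lies in homogeneous products.

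Define $\mathcal P(S)$ by applying the basic split recursively to depth $t=\lceil\frac43D^3\ln(1/\alpha)\rceil$. At each level, apply the preceding bound within every product that is not yet homogeneous. The final non-homogeneous fraction is at most $(1-\frac34D^{-3})^t\le\alpha$. The number of cells is at most $(27D^{3/2})^{Dt}=\alpha^{-O(D^4\log D)}$. $\square$

## Appendix C: Proof of Lemma 3

Compressibility is Lemma 2 with $S_1=S_2=S_3=[n]$.

For detectability, use Lemma 2 with $\alpha=10^{-5}$, so that each set has at most $M=2^{O(\kappa)}$ cells. Fix $\Pi$ and a box $B=A_1\times A_2\times A_3$, and write $p=p_B$. Let $a\in A_1$, $b,b'\in A_2$ and $c,c'\in A_3$ be independent and uniform. A *cylinder* is an event determined by the cells of $(a,b)$, or one determined by the cells of $(a,c)$. We claim that some cylinder $S$ satisfies
$$
\big|\mathbb E[(T-p)\mathbf 1_S]\big|\ge p(1-p)/12.\tag{2}
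$$

We will repeatedly use one observation. Suppose $F$ is obtained from $T$ on a product $S_1\times S_2\times S_3$ by averaging over one or two coordinates. Let $\mathrm{osc}\,F$ be the maximum minus the minimum of $F$ over the product of cells containing its argument. Homogeneous products contribute nothing to this difference. Lemma 2 therefore gives
$$
\mathbb E\,\mathrm{osc}\,F\le\alpha.\tag{3}
$$

Write $\Delta_{ab}=\|x_a-x_b\|$, and define the marginals
$$
r_1(a)=\mathbb E_{b,c}T(a,b,c),\qquad r_2(a,b)=\mathbb E_cT(a,b,c),\qquad r_3(a,c)=\mathbb E_bT(a,b,c).
$$

**Case 1: $\min(p,1-p)\ge1/5000$.** For fixed $a$, the sets $\{c:T(a,b,c)=1\}$ are nested as $b$ varies. Hence
$$
\Pr_c[T(a,b,c)\ne T(a,b',c)]=|r_2(a,b)-r_2(a,b')|,
$$
and the analogous identity holds for $r_3$. Changing $b$ to $b'$ and then $c$ to $c'$ yields
$$
2r_1(a)(1-r_1(a))=\Pr[T(a,b,c)\ne T(a,b',c')\mid a]\le2\,\mathbb E_b|r_2-p|+2\,\mathbb E_c|r_3-p|.
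$$
Moreover, $p(1-p)=\mathbb E[r_1(1-r_1)]+\mathbb E(r_1-p)^2$ and $\mathbb E(r_1-p)^2\le\mathbb E|r_2-p|$. Therefore
$$
p(1-p)\le2\,\mathbb E|r_2-p|+\mathbb E|r_3-p|.
$$
Choose $r\in\{r_2,r_3\}$ with $\mathbb E|r-p|\ge p(1-p)/3$, and let $\bar r$ be its average over products of cells. By (3), the cylinder $S=\{\bar r>p\}$ satisfies
$$
\mathbb E[(T-p)\mathbf 1_S]=\tfrac12\mathbb E|\bar r-p|\ge\tfrac12\big(p(1-p)/3-\alpha\big)\ge p(1-p)/12.
$$

**Case 2: $p<1/5000$.** The additive loss $\alpha$ may now be too large. Instead, we cover all triples with $T=1$ by three small cylinders. Define
$$
\begin{aligned}
\lambda(a,b)&=\Pr_{b'}[\Delta_{ab'}\le\Delta_{ab}]=1-\mathbb E_{b'}T(a,b,b'),\\
\mu(a,c)&=\Pr_{c'}[\Delta_{ac'}\ge\Delta_{ac}]=1-\mathbb E_{c'}T(a,c',c).
\end{aligned}
$$
These are ranks with ties included, so $\Pr[\lambda\le t]\le t$ and $\Pr[\mu\le t]\le t$. Both functions satisfy (3), by Lemma 2 on $A_1\times A_2\times A_2$ and $A_1\times A_3\times A_3$. By transitivity,
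$$
T(a,b,c)=1\quad\Longrightarrow\quad r_1(a)\ge\lambda(a,b)\,\mu(a,c).\tag{4}
$$

Consider three cylinders:

- $E_1$: the minimum of $\lambda$ over the product of the cells of $a$ and $b$ is at most $1/20$.
- $E_2$: the minimum of $\mu$ over the product of the cells of $a$ and $c$ is at most $1/20$.
- $E_3$: the maximum of $r_1$ over the cell of $a$ exceeds $1/400$.

By (4), they cover $\{T=1\}$. By (3) and Markov's inequality,
$$
\Pr[E_1]\le\Pr[\lambda\le\tfrac1{10}]+\Pr[\mathrm{osc}\,\lambda>\tfrac1{20}]\le\tfrac1{10}+20\alpha\le\tfrac16.
$$
The same bound holds for $E_2$, and $\Pr[E_3]\le400(p+\alpha)\le1/6$. One of the three cylinders, say $S$, has $\Pr[T=1,S]\ge p/3$. Then $\mathbb E[(T-p)\mathbf 1_S]\ge p/3-p/6=p/6$.

**Case 3: $1-p<1/5000$.** Use instead
$$
\lambda(a,b)=1-\mathbb E_{b'}T(a,b',b),\qquad\mu(a,c)=1-\mathbb E_{c'}T(a,c,c').
$$
These are the ranks in the opposite directions, again with ties included. Now $T=0$ implies $1-r_1\ge\lambda\mu$. The argument of Case 2, applied to $1-T$, gives a cylinder with absolute covariance at least $(1-p)/6$. This proves (2).

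Finally, number the cells of every part of $\Pi$ by elements of $[M]$. Let $f_s^{(i)}$ indicate that an index of mode $i$ lies in the $s$-th cell of its part. On any box, the indicator of a cylinder is a sum of distinct products $f_s^{(1)}f_t^{(i)}$ with $i\in\{2,3\}$. Summing (2) over boxes gives
$$
\sum_{i\in\{2,3\}}\sum_{s,t\le M}\mathrm{Adv}_\Pi\big(f_s^{(1)},f_t^{(i)}\big)\ge G(\Pi)/12.
$$
Some term is at least $G(\Pi)/(24M^2)$. $\square$

## Appendix D: Proof of Lemma 4

Write $G=G(\Pi)$, and let $f^*,g^*$ be $\pm1$-valued witnesses of detectability. Consider a guess that uses their modes, takes $s_B$ to be the sign of their correlation with $T-p_B$ on $B$, and has $|\theta_B-p_B|\le\rho\gamma\xi/8$. Put
$$
L(f,g)=\mathbb E\big[s_{B(z)}(T(z)-p_{B(z)})f(z_i)g(z_j)\big].
$$
Then $L(f^*,g^*)\ge\gamma G$. For all $\pm1$-valued $f,g$, we have $L(f,g)\le\mathrm{Adv}_\Pi(f,g)$ and $|\mathbb E\hat L(f,g)-L(f,g)|\le\rho\gamma G/8$.

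Each summand of $\hat L(f,g)$ has absolute value at most $1+4\nu$. Its second moment is
$$
\nu+G+\sum_Bw_B(\theta_B-p_B)^2\le\nu+2G.
$$
By Bernstein's inequality, for an absolute constant $c>0$,
$$
\Pr\Big[|\hat L-\mathbb E\hat L|>\frac{\rho\gamma G}8\Big]\le2\exp\Big(-\frac{cm\gamma^2G^2}{\nu+G}\Big)\le2\exp\Big(-\frac{cm\gamma^2\xi^2}{\nu+\xi}\Big).
$$
Take a union bound over the $4^n$ pairs $(f,g)$. With probability at least $1-\delta$, all of them satisfy $|\hat L-L|\le\rho\gamma G/4$. On this event, Fact 2 gives
$$
\mathrm{Adv}_\Pi(\hat f,\hat g)\ge\rho\Big(\gamma G-\frac{\rho\gamma G}4\Big)-\frac{\rho\gamma G}4\ge\frac{\rho\gamma G}2.
$$

It remains to convert this advantage into a decrease in entropy. Let $Z=\hat f(z_i)\hat g(z_j)$. On a box with $p=p_B\in(0,1)$, let $t$ be the total variation distance between the laws of $Z$ given $T=0$ and given $T=1$. The covariance $c_B$ of $T$ and $Z$ on $B$ satisfies $|c_B|=2p(1-p)t$. By Pinsker's inequality, their mutual information on $B$ is at least
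$$
2p\big((1-p)t\big)^2+2(1-p)(pt)^2=\frac{c_B^2}{2p(1-p)}.
$$
Boxes with $p_B\in\{0,1\}$ have $c_B=0$ and can be omitted. The box of $\Pi'$ containing $z$ determines $Z$. Hence, by Cauchy–Schwarz,
$$
H(\Pi)-H(\Pi')\ge\sum_B\frac{w_Bc_B^2}{2p_B(1-p_B)}\ge\frac{\mathrm{Adv}_\Pi(\hat f,\hat g)^2}{2G}\ge\frac{\rho^2\gamma^2G}8.\qquad\square
$$

## Appendix E: Proof of Lemma 5

Independently choose a uniform representative of every part of every mode of $\Pi$. For uniform $z$, let $z^*$ be the tuple of representatives of its parts. Given $B(z)$, the points $z$ and $z^*$ are independent and uniform on that box. Thus $z^*$ is uniform on $V$, and
$$
\Pr[T(z)\ne T(z^*)]=2G(\Pi).\tag{5}
$$

Merge parts of $\Pi$ whose representatives lie in the same part of $\Sigma$. Let $T_\Sigma$ be an optimal predictor that is constant on the boxes of $\Sigma$. The predictor $z\mapsto T_\Sigma(z^*)$ is constant on the merged boxes. Its expected error is at most $2G(\Pi)+\mathrm{err}(\Sigma)$, so some choice of representatives attains this bound. $\square$

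## Appendix F: Proof of Theorem 1

We show that after phase $j$ the list contains a partition with $\mathrm{err}\le2^{-j}$. The trivial partition gives the base case $j=1$.

At the start of phase $j$, track a listed partition with $\mathrm{err}\le2^{1-j}$. Since $h(x)\le x\ln(e/x)$, its entropy is at most $2j\,2^{-j}$. While the tracked partition has $G>2^{-j-2}$, replace it by the first output satisfying the conclusion of Lemma 4.

The tracked partition depends only on earlier batches. Lemma 4 therefore applies conditionally in each round, and all these applications succeed with probability at least $1-\delta$. No union bound over the list is needed.

Each replacement lowers the entropy by more than $\rho^2\gamma^22^{-j}/32$. Making $R_j$ replacements would lower it by more than $2j\,2^{-j}$, which is impossible. So the list acquires a partition with $G\le2^{-j-2}$.

Compressibility provides $\Sigma$ with $\mathrm{err}(\Sigma)\le2^{-j-1}$ and at most $2^{\kappa(j+1)}$ parts per mode. By Lemma 5, the coarsening step then produces a partition with $\mathrm{err}\le2^{-j}$.

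Every partition considered has at most $K=2^{\kappa(J+1)+R_J}$ parts per mode. A round multiplies the length of the list by at most $(O(2^J/\gamma))^{K^3}$. A coarsening step multiplies it by at most $K^{3K}$. There are $R=O(J^2\gamma^{-2})$ rounds. Thus $R$, $K$ and the logarithm of the list length are all bounded by some $N=2^{O((\kappa+\gamma^{-2})J)}$. Fact 2 gives the running time.

Phase $j$ uses $O(j\gamma^{-2})$ batches, each of size $O(\gamma^{-2}(n+\ln(R/\delta))(2^j+\nu4^j))$. Summing over $j$ gives the sample bound. $\square$

## Appendix G: Proof of Theorems 2 and 3

**Validation.** Suppose a finite set $\mathcal C$ contains a predictor $T_0$ of error at most $\varepsilon/3$. For a predictor $T_1$ of error $e_1>\varepsilon$, consider
$$
\mathbf 1[T_1(z)\ne y]-\mathbf 1[T_0(z)\ne y].
$$
This variable has mean at least $\frac23(1-2\eta)e_1$ and second moment at most $\frac43e_1$. By Bernstein's inequality and a union bound, minimizing the empirical error over $\mathcal C$ on
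$$
O\Big(\frac{1+\nu}\varepsilon\ln\frac{2|\mathcal C|}\delta\Big)\tag{6}
$$
fresh observations gives error at most $\varepsilon$ with probability at least $1-\delta/2$.

To construct $\mathcal C$, apply Theorem 1 with $J=\lceil\log_2(15/\varepsilon)\rceil$, failure probability $\delta/2$, and the parameters from Lemma 1 or Lemma 3. Let $\Pi$ be a listed partition with $\mathrm{err}(\Pi)\le2^{-J}$.

**Candidates for matrices.** For every listed partition, use Fact 4 to enumerate all matrices obtained by assigning one vector in $\mathbb R^d$ to each part, with nonzero inner products. By (5), assigning the true vectors of suitable representatives to the parts of $\Pi$ gives error at most $2\cdot2^{-J}\le\varepsilon/3$.

**Candidates for triplets.** Assume $n\ge2^J$. For every listed partition, take the common refinement of its three modes, and cut its parts into pieces of size at most $\lfloor2^{-J}n\rfloor$. This needs at most $N^3+2^{J+1}$ pieces. Use Fact 4 to enumerate all triplet tensors obtained by assigning one point to each piece.

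For the pieces arising from $\Pi$, assign to each piece the true point of an independent uniform representative. Triples in three distinct pieces contribute expected error at most $2G(\Pi)$, as in (5), because refinement does not increase $G$. All other triples have total probability at most $3\cdot2^{-J}$. Some candidate therefore has error at most $5\cdot2^{-J}\le\varepsilon/3$.

**Large $n$.** Choose $N_0=(1/\varepsilon)^{O(\kappa+\gamma^{-2})}$ that bounds $N$, $2^J$ and $\ln|\mathcal C|$ in these constructions. This bound is known in advance. If $n\ge N_0$, Theorem 1 and (6) together use
$$
O\Big(\gamma^{-4}\Big(n+\log\frac1\delta\Big)\Big(\frac1\varepsilon+\frac\nu{\varepsilon^2}\Big)\log\frac1\varepsilon\Big)
$$
observations.

**Small $n$.** If $n<N_0$, skip the refinement algorithm and enumerate the entire target class by Fact 4. Greedily choose a maximal subset $\mathcal C$ whose members pairwise differ on more than an $\varepsilon/3$ fraction of $V$. By maximality, it contains a predictor of error at most $\varepsilon/3$. By Fact 3, $\ln|\mathcal C|=O(nd\log(1/\varepsilon))$, so (6) is within the claimed sample bounds.

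In both cases the running time is $2^{(dN_0)^{O(1)}}\mathrm{poly}(m)$. Substituting Lemma 1 gives Theorem 2, and substituting Lemma 3 gives Theorem 3. $\square$

## Appendix H: Proof of Theorem 4

In both constructions, the target is determined by independent uniform signs. Suppose that the labels at the sampled indices do not depend on some set of these signs, and that negating all of them flips $T$ on a set $U\subseteq V$. This negation preserves the conditional law of the target given the observations. Any predictor therefore errs on at least half of $U$ with conditional probability at least $1/2$.

**Matrices.** Let $q=\lfloor1/(5\varepsilon)\rfloor$, and let $n$ be a multiple of $q(d-3)$. Divide the rows equally into groups $g(a)\in[q]$. Divide the columns equally into types $(g'(b),t(b))\in[q]\times[d-3]$. For signs $\sigma_{a,t}$, set
$$
T(a,b)=\mathbf 1\big[(g(a)-g'(b))^2+\sigma_{a,t(b)}/2>0\big].
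$$
This matrix has sign rank at most $3+(d-3)=d$.

An observation depends on a sign only when $g(a)=g'(b)$, which has probability $1/q$, and then it depends on just one. Suppose $m\le nq(d-3)/8$. By Markov's inequality, with probability at least $3/4$, at least half of the $n(d-3)$ signs are unobserved. They control a set $U$ of measure at least $1/(2q)$. The error is then at least $1/(4q)>\varepsilon$ with overall probability at least $3/8$.

**Triplets.** Let $q=\lfloor1/(65\varepsilon)\rfloor\ge2$, and let $n$ be a multiple of $2q$. Form $q$ equal clusters with centers $10\cdot3^j$ on the line. In each cluster, half of the items are fixed at the center. Every other item is displaced from the center by its own sign.

The distances from one center to two different centers differ by at least $10$. Hence $T(a,b,c)$ can depend on the signs only when $b$ and $c$ share a cluster. This has probability $1/q$, and such an observation involves at most three signs. Suppose $m\le nq/48$. With probability at least $3/4$, at least $n/4$ of the $n/2$ signs are involved in no such observation.

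Let $U$ consist of the triples in which $b$ carries one of these signs, $c$ is a fixed item of the same cluster, and $a$ is a fixed item of another cluster. Negating the signs flips $T$ on $U$. The measure of $U$ is at least $\frac14\cdot\frac1{2q}\cdot\frac14$. The error is therefore at least $1/(64q)>\varepsilon$ with overall probability at least $3/8$.

In each construction, averaging over the signs gives a fixed target on which the learner fails with probability at least $3/8>1/3$. $\square$
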